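# Mini-batch SCORE: The Optimal Number of Data Passes under Self-Concordant Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize an average of $N$ convex losses plus a known self-concordant regularizer. The losses need not be self-concordant, but their third derivatives are bounded in the local norm of the regularizer. In every dimension $n_w\ge2$, we determine the worst-case number of second-order data passes needed to reduce a normalized objective gap $\Delta\ge1$ to $\varepsilon\le1/10$. It is $\Theta(\Delta+\ln\ln(1/\varepsilon))$ for deterministic methods and
$$\Theta\Big(1+\frac{\Delta}{\ln N}+\ln\Big(1+\frac{\ln(1/\varepsilon)}{\ln N}\Big)\Big)$$
for randomized methods. Thus, in the worst case over regularizers, random mini-batches save a factor of order $\ln N$ when $\Delta$ is large, and never more. The savings known in Euclidean geometry are polynomial. We then show that two common types of regularizer escape the lower bound. A constant gap is reached in $O(\ln 2n_w)$ passes if the regularizer is separable, and in one pass if it is a self-concordant barrier. Both bounds require additional samples, whose number is independent of $N$ and polynomial in $\Delta$, the dimension and the barrier parameter. All bounds count oracle calls, not arithmetic operations.

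## 1 Introduction

This paper concerns pseudo-online second-order methods for regularized convex minimization, that is, methods that see the data through mini-batches. For full-batch methods, self-concordance gives global guarantees that involve no condition number: the damped Newton method reduces a gap $\Delta$ to $\varepsilon$ in $O(\Delta+\ln\ln(1/\varepsilon))$ steps [2, 3]. Path following improves the first term to $\sqrt\Delta$, up to a factor that depends logarithmically on the diameter of a sublevel set [4]. That diameter can, however, be exponential in $\Delta$. Each step of either method costs a pass over the data.

Many losses are not self-concordant. In their self-concordant regularization (SCORE) framework, Adeoye and Bemporad [1] therefore require this property only of the regularizer, which they take to be separable. They use its local norm to control mini-batch Gauss-Newton steps, and they report that a few passes suffice in experiments. Their analysis is local, and they leave a global rate open. This raises a question about the framework itself: when the regularizer supplies the geometry, how many passes can mini-batches save?

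Existing results do not answer this question. Incremental Newton methods have fast local rates under strong convexity [5, 6]. The rate for subsampled Newton on self-concordant functions in [7] is not affine-invariant. Dereziński [8] saves a factor $\ln N$ in a local linear rate. Global complexity is best understood in a fixed Euclidean norm. There, for convex sums with Lipschitz Hessians, the full-batch cost $N\varepsilon^{-2/7}$ falls to $\tilde O(N+N^{6/7}\varepsilon^{-2/7})$ under average smoothness [10] and to $\tilde O(N+N^{5/7}\varepsilon^{-2/7})$ under individual smoothness [11]. The finite-sum lower bounds in [9, 10, 11] apply to restricted classes of algorithms.

We prove two results for losses whose third derivatives are bounded in the local norm of the regularizer. Theorem 3.2 gives the optimal number of passes, up to absolute constants, for deterministic and for randomized algorithms. The polynomial Euclidean saving becomes a logarithmic one. The lower bounds hold for all algorithms, already in dimension two. Theorem 4.4 treats separable regularizers and barriers. For these, the number of passes no longer depends on $\Delta$ once $N$ is polynomially large in the other parameters. Separability, which makes the linear algebra cheap in [1], therefore also changes the oracle complexity.

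Several ingredients are borrowed. The second-order Taylor control variate appears in [13, 14]. Lower bounds from nested intervals go back to Nemirovski and Yudin [15], and the $\ln\ln(1/\varepsilon)$ lower bound for one function is known [12, 15]. Hiding information in unqueried samples is a device used by Woodworth and Srebro [16]. Our use of bump functions in a hyperbolic metric was suggested by the lower bounds for geodesically convex optimization in [17, 18].

Section 2 sets up the problem. Section 3 treats general regularizers, and Section 4 treats separable regularizers and barriers. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation and Basic Assumptions

Let $\phi$ be a $C^3$ function with positive definite Hessian on an open convex set. We write
$$\|u\|_{\phi,x}=\langle u,\nabla^2\phi(x)u\rangle^{1/2},\qquad V_\phi(y,x)=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle .$$
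We call $\phi$ *self-concordant* if it tends to $+\infty$ at the boundary of its domain and $|\nabla^3\phi(x)[u,u,u]|\le2\|u\|_{\phi,x}^3$. It is a *$\nu$-barrier*, $\nu\ge1$, if in addition $|\langle\nabla\phi(x),u\rangle|\le\sqrt\nu\|u\|_{\phi,x}$. For a matrix $H\succ0$, we write $\|u\|_H=\langle u,Hu\rangle^{1/2}$.

The problem is
$$\min_{\theta\in\mathcal D}\ \mathcal L(\theta):=\frac1N\sum_{n=1}^N\ell_n(\theta)+h(\theta)=\frac1N\sum_{n=1}^Nf_n(\theta),\qquad f_n:=\ell_n+h. \tag{1}$$
Here $\mathcal D\subseteq\mathbb R^{n_w}$ is the domain of $h$, and the regularization weight is included in $h$. We abbreviate $\|u\|_{h,\theta}$ to $\|u\|_\theta$.

**Assumption 1.** The regularizer $h$ is self-concordant. Each $\ell_n$ is convex and $C^3$ on $\mathcal D$, and
$$|\nabla^3f_n(\theta)[u,u,u]|\le2\|u\|_\theta^3\qquad\text{for all }n,\ \theta\in\mathcal D,\ u\in\mathbb R^{n_w}.$$

**Assumption 2.** The function $\mathcal L$ has a minimizer $\theta^*$ with value $\mathcal L^*$, and the starting point satisfies $\mathcal L(\theta_0)-\mathcal L^*\le\Delta$.

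Throughout, $N\ge2$, $\Delta\ge1$ and $0<\varepsilon\le1/10$. The *gap* of $\theta$ is $\mathcal L(\theta)-\mathcal L^*$. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

**Remark 1.** The constant $2$ is a normalization. Suppose that the third derivatives of $h$ and $\ell_n$ are bounded by $2M_h\|u\|_\theta^3$ and $2M_\ell\|u\|_\theta^3$. Then Assumption 1 holds after all functions are multiplied by $(M_h+M_\ell)^2$. This covers:

- convex $C^3$ losses with Lipschitz Hessians and a strongly convex self-concordant regularizer, as in [1];
- Poisson and portfolio losses $-\ln\langle a_n,\theta\rangle+\langle b_n,\theta\rangle$, with $0\ne a_n\ge0$ and $h=-\sum_j\ln\theta_j$;
- losses $-\ln\operatorname{tr}(A_n\Theta)$, with $0\ne A_n\succeq0$ and $h=-\ln\det\Theta$.

### 2.2 Oracle Model and the Full-batch Newton Scheme

An algorithm is given $h,\theta_0,N,\Delta,\varepsilon$. An *oracle call* $(n,\theta)$, with $\theta\in\mathcal D$, returns the value, gradient and Hessian of $\ell_n$ at $\theta$. A mini-batch of size $m$ costs $m$ calls, and a *pass* means $N$ calls. Indices and points may be chosen adaptively. Memory and computation are unrestricted.

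Fix $n_w$. Let $P_{\rm det}$ be the smallest budget, in passes, with which a deterministic algorithm outputs a point of gap at most $\varepsilon$ on every instance satisfying Assumptions 1 and 2. Define $P_{\rm ran}$ in the same way for randomized algorithms with success probability at least $2/3$. For $b\ge2$, put
$$\Psi(b):=1+\frac{\Delta}{\ln b}+\ln\Big(1+\frac{\ln(1/\varepsilon)}{\ln b}\Big).$$

Convexity of the losses gives $\nabla^2\mathcal L\succeq\nabla^2h$ and $V_{\mathcal L}\ge V_h$. Hence $\mathcal L$ is self-concordant, and
$$V_h(\theta_0,\theta^*)\le V_{\mathcal L}(\theta_0,\theta^*)\le\Delta. \tag{2}$$
With $\eta(\theta):=\|\nabla\mathcal L(\theta)\|_{\nabla^2\mathcal L(\theta)^{-1}}$, the damped Newton step is
$$\theta_+=\theta-\frac{\nabla^2\mathcal L(\theta)^{-1}\nabla\mathcal L(\theta)}{1+\eta(\theta)}. \tag{3}$$
Its classical analysis gives $P_{\rm det}=O(\Psi(2))$.

## 3 Pseudo-online Optimization with a General Regularizer

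Take a full pass at a point $z$, and let $H=\nabla^2\mathcal L(z)$. For a uniformly random index $n$,
$$g_n(\theta):=\nabla\mathcal L(z)+H(\theta-z)+\big[\nabla f_n(\theta)-\nabla f_n(z)-\nabla^2f_n(z)(\theta-z)\big] \tag{4}$$
is an unbiased estimate of $\nabla\mathcal L(\theta)$. It is accurate in the unit ball of the local norm, but that ball may allow only a constant decrease of $\mathcal L$. We use it on a larger region. For $B\ge3$, define the compact convex sets
$$S=\{w\in\mathcal D:\|w-z\|_H\le B,\ V_h(w,z)\le B^2\},\qquad W=z+(1-1/B)(S-z). \tag{5}$$

**Lemma 3.1.** *Let Assumptions 1 and 2 hold. Suppose that $z$ has gap $\delta$ and $\eta(z)\le B$. Then:*

*(i) $\|g_n(\theta)\|_{H^{-1}}\le218B^{11}$ for all $n$ and all $\theta\in W$;*

*(ii) $\min_W\mathcal L\le\mathcal L(z)-(1-1/B)\min\{\delta,\ln B-1\}$.*

The noise on $W$ is thus polynomial in $B$, while the guaranteed decrease is logarithmic. This suggests taking $B$ to be a power of $N$.

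**Algorithm 1** (one epoch from $z$, with $B=N^{1/26}$)

1. Take a full pass at $z$. If $\eta(z)>B$, return the step (3).
2. Set $x_1=z$ and $\gamma=(218B^{10}\sqrt N)^{-1}$.
3. For $k=1,\dots,N$, draw $n$ uniformly and let $x_{k+1}$ be the $\|\cdot\|_H$-projection of $x_k-\gamma H^{-1}g_n(x_k)$ onto $W$.
4. Return whichever of $z$ and $\frac1N\sum_{k=1}^Nx_k$ has the smaller objective value.

**Theorem 3.2.** *Under Assumptions 1 and 2, in every dimension $n_w\ge2$,*
$$P_{\rm det}=\Theta(\Psi(2))=\Theta\Big(\Delta+\ln\ln\frac1\varepsilon\Big),\qquad P_{\rm ran}=\Theta(\Psi(N)).$$
*The randomized upper bound is attained, with success probability at least $5/6$, by epochs of Algorithm 1 followed by steps (3). The epochs are omitted when $N$ is below an absolute constant. The lower bounds hold for $C^\infty$ losses, even if the oracle returns derivatives of all orders.*

**Remark 2.** The lower bounds involving $\Delta$ use the single regularizer $h(p,y)=16(y^2/p-\ln p)$ on $\{p>0\}$. Up to scaling and a constant, this is the log-partition function of the Gaussian family, whose Hessian metric is hyperbolic. A single sample can shift the optimal ratio $y/p$ by a fraction of order $1/N$ of the current resolution. Magnifying that shift to constant size uses only $O(\ln N)$ of the gap. One can therefore nest $\Omega(\Delta/\ln N)$ searches, each for one hidden sample.

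## 4 Separable and Barrier Regularization

In the hard instances, stored derivatives lose their value once the objective has decreased by $O(\ln N)$. For other regularizers, a few passes at well-chosen points remain useful during the whole run. These points are not iterates. They are points at which $h$ is nearly as flat as it can be on the relevant region.

**Definition 4.1.** Let $G\ge1$. A *$G$-surrogate* consists of a known compact convex set $\mathcal C\subset\mathcal D$ containing $\theta_0$ and $\theta^*$, together with vectors $\hat g_n(\theta)$ and symmetric matrices $\hat H_n(\theta)$. These must be computable without further oracle calls and satisfy, for all $n$, $u$ and $\theta\in\mathcal C$,
$$|\langle\nabla f_n(\theta)-\hat g_n(\theta),u\rangle|\le G\|u\|_\theta,\qquad|\langle u,(\nabla^2f_n(\theta)-\hat H_n(\theta))u\rangle|\le G\|u\|_\theta^2 .$$

**Algorithm 2** (given a $G$-surrogate)

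Set $\theta=\theta_0$, $K=\lceil8\Delta\rceil$ and $m=\lceil4300\,G^2\ln(24Kn_w)\rceil$. Repeat the following $K$ times.

1. Draw a batch $\mathcal I$ of $m$ independent uniform indices.
2. With all quantities evaluated at $\theta$, form
$$g=\frac1N\sum_n\hat g_n+\frac1m\sum_{n\in\mathcal I}(\nabla f_n-\hat g_n),\qquad H=\frac1N\sum_n\hat H_n+\frac1m\sum_{n\in\mathcal I}(\nabla^2f_n-\hat H_n).$$
3. Replace $\theta$ by $\theta+u$, where $u$ minimizes $\langle g,u\rangle$ subject to $\theta+u\in\mathcal C$ and $\langle u,Hu\rangle\le1/16$.

Assumptions 1 and 2 are in force in the next three lemmas.

**Lemma 4.1.** *Algorithm 2 makes $O(G^2\Delta\ln(2n_w\Delta))$ calls. With probability at least $5/6$, its last iterate has gap at most $2$.*

**Lemma 4.2.** *Let $h$ be separable, that is, $h(\theta)=\sum_jr_j(\theta_j)$ on a product of intervals. Then $2\lceil\log_2n_w\rceil+2$ passes give a $G$-surrogate with $G=2^{13}n_w^{5/2}\Delta^5$.*

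**Lemma 4.3.** *Let $h$ be a $\nu$-barrier. Then one pass gives a $G$-surrogate with $G=O(\nu^6\Delta)$.*

**Theorem 4.4.** *Let Assumptions 1 and 2 hold, and put $E=\ln(1+\ln(1/\varepsilon)/\ln N)$. With probability at least $2/3$, a point of gap at most $\varepsilon$ can be found with*
$$O\big(N(\ln2n_w+E)+n_w^5\Delta^{11}\ln(2n_w\Delta)\big)\ \text{ calls if $h$ is separable,}$$
$$O\big(N(1+E)+\nu^{12}\Delta^3\ln(2n_w\Delta)\big)\ \text{ calls if $h$ is a $\nu$-barrier.}$$

**Remark 3.** Take $n_w=2$, $\Delta=N^{1/12}$ and $\varepsilon=1/10$. Every separable regularizer then allows $O(1)$ passes, whereas the regularizer of Remark 2 requires $\Omega(N^{1/12}/\ln N)$.

## 5 Conclusion

For convex losses whose third derivatives are controlled by a self-concordant regularizer, randomization changes the optimal number of passes from $\Theta(\Psi(2))$ to $\Theta(\Psi(N))$. For separable regularizers and barriers, the cost of a large initial gap becomes an additive term independent of $N$.

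These are results on oracle complexity, and they do not analyze the GGN-SCORE iteration of [1]. Our algorithms use exact sample Hessians, which coincide with generalized Gauss-Newton matrices when the model is linear in $\theta$. The constants in Algorithm 1 are large, and we do not claim that the exponents in Theorem 4.4 are optimal. In particular, it remains open whether the polynomial dependence on $n_w$ can be removed in the separable case, which matters for overparameterized models.

## A Useful Results

Let $\omega(t)=t-\ln(1+t)$, and let $\omega_*(t)=-t-\ln(1-t)$ be its convex conjugate. Since $\omega$ is convex, $\omega(0)=0$ and $\omega(3)>1$, we have
$$\omega(3a)\ge a\qquad(a\ge1). \tag{6}$$
The following facts about a self-concordant function $\phi$ are standard; see [2], [3, Chapter 5] and [4, Section 2].

**(F1)** Let $r=\|y-x\|_{\phi,x}$. If $y\in\operatorname{dom}\phi$, then $V_\phi(y,x)\ge\omega(r)$. If $r<1$, then $y\in\operatorname{dom}\phi$ and $V_\phi(y,x)\le\omega_*(r)$.

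**(F2)** For $d\ne0$, the function $t\mapsto1/\|d\|_{\phi,x+td}$ is $1$-Lipschitz.

**(F3)** The step (3) decreases $\mathcal L$ by at least $\omega(\eta(\theta))$ and satisfies $\eta(\theta_+)\le2\eta(\theta)^2$. If $\eta(\theta)\le1/2$, the gap of $\theta$ is at most $\omega_*(\eta(\theta))\le\eta(\theta)^2$.

**(F4)** A symmetric trilinear form on a Euclidean space attains its norm on the diagonal. Hence $|\nabla^3f_n(\theta)[u,v,w]|\le2\|u\|_\theta\|v\|_\theta\|w\|_\theta$.

**(F5)** Let $\phi$ be a $\nu$-barrier. If $y$ lies in the closure of its domain and $\langle\nabla\phi(x),y-x\rangle\ge0$, then $\|y-x\|_{\phi,x}\le\nu+2\sqrt\nu\le3\nu$. Barrier parameters add under sums, and $-\ln(R^2-\|x\|_H^2)$ is a $1$-barrier.

We also use two probabilistic results.

**(F6)** [19, Section 2.2] Consider a convex function on a compact convex set that lies within Euclidean distance $B$ of $x_1$. Run projected stochastic gradient descent from $x_1$, with unbiased gradients of norm at most $G$ and step $B/(G\sqrt N)$. Then the average of $x_1,\dots,x_N$ has expected suboptimality at most $BG/\sqrt N$.

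**(F7)** [20, Theorem 1.6] Let $Z_1,\dots,Z_m$ be independent mean-zero $d_1\times d_2$ matrices of spectral norm at most $R$. For $0<t\le R$,
$$\Pr\Big(\Big\|\frac1m\sum_kZ_k\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{3mt^2}{8R^2}\Big).$$

**Lemma A.1.** *Let $\phi$ be self-concordant, let $x,y\in\operatorname{dom}\phi$, and put $d=y-x$.*

*(i) $V_\phi(x,y)\ge\ln(1+\|d\|_{\phi,x})-1$.*

*(ii) If $V_\phi(x,y)\le\Delta$, then $\|d\|_{\phi,y}\le3\Delta$ and $\int_0^1\|d\|_{\phi,x+td}\,dt\le4\Delta$.*

*Proof.* Assume $d\ne0$ and put $\sigma(t)=1/\|d\|_{\phi,x+td}$. Integration by parts gives $V_\phi(x,y)=\int_0^1t\sigma(t)^{-2}dt$. By (F2), $\sigma(t)\le\sigma(0)+t$. With $r=1/\sigma(0)$, the integral is therefore at least $\ln(1+r)-r/(1+r)$. This proves (i).

The first claim of (ii) follows from (F1) and (6). For the second, split $\int_0^1dt/\sigma(t)$ into two parts. Where $t\le\sigma(0)/2$, we have $\sigma(t)\ge\sigma(0)/2$, so this part is at most $1$. Elsewhere $\sigma(t)\le3t$, so $1/\sigma(t)\le3t\sigma(t)^{-2}$ and this part is at most $3\Delta$. ∎

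## B Missing Proofs

### Proof of Lemma 3.1

(i) Let $\theta=(1-1/B)w+z/B$ with $w\in S$, and let $\|u\|_z=1/2$. The function $\tilde h=V_h(\cdot,z)$ is convex and nonnegative. It is at most $B^2$ at $w$ and, by (F1), at $z\pm u$. Hence $\tilde h(\theta\pm u/B)\le B^2$. Applying (F1) at $\theta$ gives
$$2\omega(\|u\|_\theta/B)\le\tilde h(\theta+u/B)+\tilde h(\theta-u/B)-2\tilde h(\theta)\le2B^2.$$
By (6), $\|u\|_\theta\le3B^3$. Thus, for all $u$ and all $\theta\in W$,
$$\|u\|_\theta\le6B^3\|u\|_z\le6B^3\|u\|_H .$$
By (F4), $\nabla^3f_n$ has norm at most $432B^9$ on $W$ with respect to $\|\cdot\|_H$. The segment from $z$ to $\theta$ lies in $W$. So the bracket in (4) has dual norm at most $216B^9\|\theta-z\|_H^2\le216B^{11}$. Each of the other two terms has dual norm at most $B$.

(ii) If $\|\theta^*-z\|_H\le B$, let $w=\theta^*$. Otherwise, let $w$ be the point of $[z,\theta^*]$ with $\|w-z\|_H=B$. Since $\mathcal L(w)\le\mathcal L(z)$,
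$$V_h(w,z)\le V_{\mathcal L}(w,z)\le-\langle\nabla\mathcal L(z),w-z\rangle\le B^2,$$
so $w\in S$. In the first case, $\mathcal L(z)-\mathcal L(w)=\delta$. In the second case, $\langle\nabla\mathcal L(w),z-w\rangle\ge0$, and Lemma A.1(i) gives
$$\mathcal L(z)-\mathcal L(w)\ge V_{\mathcal L}(z,w)\ge\ln B-1.$$
The claim follows from convexity of $\mathcal L$ at $z+(1-1/B)(w-z)\in W$. ∎

### Proof of Theorem 3.2: upper bounds

By (F3), each step (3) with $\eta\ge1/4$ decreases $\mathcal L$ by at least $\omega(1/4)$. Once $\eta<1/4$, the quantity $2\eta$ is at least squared at every step. This gives $P_{\rm det}=O(\Psi(2))$. It also gives the randomized bound when $N$ is below any absolute constant.

We may therefore assume that $B=N^{1/26}$ satisfies $\ln B\ge4$ and
$$(\ln B+436)/B\le B^{-1/2}\le1/256 .$$
An epoch costs at most three passes and never increases the gap. We claim that, with conditional probability at least $1/2$, it replaces a gap $\delta$ by
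$$\delta_+\le\max\{\delta-\tfrac12\ln B,\ B^{-1/2}\}. \tag{7}$$
If $\eta(z)>B$, this follows from (F3), since $\omega(B)\ge\frac12\ln B$.

Otherwise, apply (F6) in the norm $\|\cdot\|_H$, using Lemma 3.1(i). The expected excess of the averaged iterate over $\min_W\mathcal L$ is at most $218B^{12}/\sqrt N=218/B$. By Markov's inequality, the excess is at most $436/B$ with probability at least $1/2$. Lemma 3.1(ii) then gives
$$\delta_+\le\delta-\min\{\delta,\ln B-1\}+(\ln B+436)/B,$$
which implies (7).

After $s=\lceil2\Delta/\ln B\rceil$ epochs satisfying (7), the gap is at most $B^{-1/2}$. The expected number of epochs needed is at most $2s$. So $12s$ epochs suffice with probability at least $5/6$.

At that point $\omega(\eta)\le B^{-1/2}$ by (F3), so $\eta\le1$. Since $\omega(t)\ge t^2/4$ on $[0,1]$, we get $2\eta\le4B^{-1/4}\le B^{-1/8}$. After $k$ further steps (3), the gap is at most $B^{-2^k/4}$. Hence $O(1+\ln(1+\ln(1/\varepsilon)/\ln N))$ further passes suffice. ∎

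### Proof of Theorem 3.2: lower bounds

We build instances in dimensions one and two. They extend to higher dimensions by adding to $h$ half the squared norm of the extra coordinates, started at zero.

**Step 1: nested intervals.** Fix $C^\infty$ functions $\zeta,\chi:\mathbb R\to\mathbb R$ such that

- $\zeta(t)=t$ for $|t|\le1/2$, and $\zeta(t)=0$ for $|t|\ge3/4$;
- $\chi(t)=0$ for $t\le1$, and $\chi(t)=1$ for $t\ge2$.

Let $q=1$ in the randomized case and $q=\lceil N/2\rceil$ in the deterministic case. Put $\beta=q/N$ and $\kappa=c_0\beta$, where the absolute constant $c_0\le1/8$ is chosen in Step 2.

Take $T\ge1$ and radii with $\rho_1=1$ and $0<\rho_{j+1}\le\rho_j/8$. The hidden data are signs $s_1,\dots,s_T\in\{\pm1\}$ and sets $A_1,\dots,A_T\subseteq\{1,\dots,N\}$ of size $q$. Define
$$\xi_1=0,\qquad\xi_{j+1}=\xi_j+s_j\rho_{j+1},\qquad J_j=(\xi_j-\rho_j,\ \xi_j+\rho_j).$$
The two candidates for $J_{j+1}$ are disjoint and lie within $\rho_j/4$ of $\xi_j$. For $j\le T$, let
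$$\psi_j(x)=-\frac{2s_j\rho_j\rho_{j+1}}\beta\,\zeta\Big(\frac{x-\xi_j}{\rho_j}\Big).$$
This function has compact support in $J_j$. On $J_{j+1}$ it is affine, and there
$$\beta\psi_j(x)=(x-\xi_{j+1})^2-(x-\xi_j)^2-\rho_{j+1}^2 .$$
Put $\alpha=\rho_{T+1}^2+\sum_{j=1}^T\rho_{j+1}^2\le1$, which does not depend on the hidden data. Summing over $j$ gives
$$x^2+\alpha+\beta\sum_{j=1}^T\psi_j(x)=(x-\xi_{T+1})^2+\rho_{T+1}^2\qquad(x\in J_{T+1}). \tag{8}$$

**Step 2: a family with a large gap.** Let $\rho_{j+1}=\kappa\rho_j$. For $\theta=(p,y)$ with $p>0$, call $x=y/p$ the *position* of $\theta$. Set
$$h_0=\frac{y^2}p-\ln p,\qquad P_j=p\,\chi(\rho_j^2p)\,\psi_j(y/p),$$
$$h=16h_0,\qquad f_n=32\Big(h_0+\alpha p+\sum_{j:\,n\in A_j}P_j\Big),\qquad\theta_0=(1,0).$$

We first verify Assumption 1. For a direction $u=(u_p,u_y)$, put $a=u_p/p$ and $b=(u_y-xu_p)/\sqrt p$. Along $\theta+tu$ we have
$$p(t)=p(1+ta),\qquad x(t)=x+\frac{tb}{\sqrt p\,(1+ta)}. \tag{9}$$
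Expanding in $t$ shows that, for smooth $v$, the second and third derivatives of $p\,v(y/p)$ along $u$ are
$$v''(x)b^2\qquad\text{and}\qquad v'''(x)b^3/\sqrt p-3v''(x)ab^2. \tag{10}$$
Hence $\nabla^2h_0[u,u]=a^2+2b^2=:|u|^2$ and $|\nabla^3h_0[u,u,u]|=|2a^3+6ab^2|\le3|u|^3$. Also $h_0\to\infty$ as $p\to0$. So $h$ is self-concordant, with $\|u\|_\theta=4|u|$.

The linear substitution $(\tilde p,\tilde y)=(\rho_j^2p,\ \rho_j(y-\xi_jp))$ leaves $a$ and $b$ unchanged. It turns $P_j$ into $-2c_0s_j\Pi$, where $\Pi=\tilde p\,\chi(\tilde p)\,\zeta(\tilde y/\tilde p)$ is a fixed function. There is an absolute constant $C$ such that
$$|\nabla^2\Pi[u,u]|\le C|u|^2,\qquad|\nabla^3\Pi[u,u,u]|\le C|u|^3 .$$
Indeed, for $\tilde p>2$ this follows from (10). The function $\Pi$ vanishes where $\tilde p<1$ or $|\tilde y|>\tilde p$, and the remaining set is compact. Enlarge $C$ so that $|\zeta''|,|\zeta'''|\le C$, and take $c_0=\min\{1/8,1/(4C)\}$.

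Near any given point, at most one $P_j$ is nonlinear. To see this, let $j\le T$ be the largest index with $x\in J_j$ and $\rho_j^2p\ge1$. If there is none, all terms vanish nearby. Otherwise, the terms with $i>j$ vanish nearby. For $i<j$ we have $x\in J_{i+1}$ and $\rho_i^2p\ge64$, so $P_i$ is linear nearby.

Consequently, $\ell_n=f_n-h$ satisfies $\nabla^2\ell_n[u,u]\ge16|u|^2-32\cdot\frac12|u|^2=0$, and
$$|\nabla^3f_n[u,u,u]|\le32(3+\tfrac12)|u|^3\le2\|u\|_\theta^3 .$$
So Assumption 1 holds.

Let $\theta^*$ be the point with $p=\rho_{T+1}^{-2}$ and position $\xi_{T+1}$. Near $\theta^*$, all factors $\chi$ equal $1$, and (8) gives
$$\mathcal L=32\big(p(x-\xi_{T+1})^2+p\rho_{T+1}^2-\ln p\big).$$
Thus $\theta^*$ is stationary, so it is the minimizer, and $\mathcal L^*=32(1+2\ln\rho_{T+1})$. Since $\mathcal L(\theta_0)=32\alpha\le32$, the initial gap is at most $64T\ln(1/\kappa)$. Assumption 2 therefore holds for
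$$T=T_1:=\Big\lfloor\frac\Delta{64\ln(1/\kappa)}\Big\rfloor .$$

Finally, suppose that $\theta$ has gap at most $\varepsilon<\omega(1)$. Apply (F1) at $\theta^*$ with $u=\theta-\theta^*$. This gives $32(a^2+2b^2)<1$, so $|a|,|b|<1/4$. By (9), the position of $\theta$ lies in $J_{T+1}$.

**Step 3: a family for high accuracy.** Now let $\rho_{j+1}=\kappa\rho_j^2$, so that $\rho_{T+1}=\kappa^{2^T-1}$. On $\mathbb R$, where each point is its own position, set
$$h=x^2/2,\qquad f_n=x^2+\sum_{j:\,n\in A_j}\psi_j,\qquad\theta_0=0 .$$
Here $|\psi_j''|,|\psi_j'''|\le2c_0C\le1/2$, and near each point at most one $\psi_j$ is not affine. So Assumption 1 holds and $1\le\mathcal L''\le3$. By (8), the minimizer is $\xi_{T+1}\in(-1/4,1/4)$, so the initial gap is below $1$.

A point of gap at most $\varepsilon$ satisfies $(x-\xi_{T+1})^2\le2\varepsilon$. For
$$T=T_2:=\Big\lfloor\log_2\frac{\ln(1/\varepsilon)}{\ln(1/\kappa)}\Big\rfloor-1,$$
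we have $\rho_{T+1}^2\ge\varepsilon/\kappa^2>2\varepsilon$. So such a point lies in $J_{T+1}$.

We use each family only when its value of $T$ is at least $1$. Say that a call $(n,\theta)$ *hits level $j$* if $n\in A_j$ and the position of $\theta$ lies in $J_j$. Both families have the following properties.

- **(H1)** Near $\theta$, the function $f_n$ equals a known function plus one term for each level that the call hits. The term of level $j$ depends only on $s_1,\dots,s_j$.
- **(H2)** A position known to lie in $J_j$ determines $s_1,\dots,s_{j-1}$.
- **(H3)** The position of a successful output lies in $J_{T+1}$.

**Step 4: randomized algorithms need more than $NT/128$ calls.** Here $A_j=\{n_j\}$. Draw the hidden data uniformly from the $(2N)^T$ possibilities. Fix the random bits of an algorithm that makes at most $Q$ calls. We count the instances on which it succeeds.

A call is a *record* if it hits a level higher than every level hit earlier. Its *record level* is the highest level it hits. Encode a successful instance by:

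- the times $t_1<\dots<t_k$ of the records;
- their record levels $j_1<\dots<j_k$;
- the signs $s_{j_1},\dots,s_{j_k}$;
- the indices $n_j$ for $j\notin\{j_1,\dots,j_k\}$.

The code determines the instance, because a decoder can simulate the algorithm as follows. Put $j_0=0$, and suppose that after record $i-1$ the decoder knows $(s_j,n_j)$ for all $j\le j_{i-1}$. Calls before time $t_i$ hit no higher level, so it can answer them by (H1).

The call at time $t_i$ reveals $n_{j_i}$ and, by (H2), all signs below level $j_i$. The code supplies $s_{j_i}$ and the missing indices below $j_i$. The decoder now knows all data up to level $j_i$ and can answer this call. At the end, the output determines all signs by (H2) and (H3), and the code supplies the remaining indices.

Counting codes bounds the success probability by
$$\frac1{(2N)^T}\sum_{k}\binom Qk\binom Tk2^kN^{T-k}\le2^{-T}\sum_{k\ge0}\frac{(2QT/N)^k}{(k!)^2}\le2^{-T}\exp\big(2\sqrt{2QT/N}\big).$$
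If $Q\le NT/128$, this is at most $(e^{1/4}/2)^T<2/3$. The same bound holds after averaging over the random bits. Hence the success probability is below $2/3$ on some instance.

**Step 5: deterministic algorithms need at least $NT/6$ calls.** Let $q'=N-q=\lfloor N/2\rfloor$. An adversary fixes the hidden data in phases $j=1,\dots,T$.

At the start of phase $j$, the levels below $j$ are fixed, and hence so is $J_j$. The adversary answers calls using those levels only. The phase ends when exactly $q'$ calls, counted from the start of the run, have had positions in $J_j$. The adversary then chooses $A_j$ disjoint from the indices of these calls. It chooses $s_j$ so that at most $q'/2$ of them have positions in $J_{j+1}$. Every completed phase therefore uses at least $q'/2\ge N/6$ new calls.

Suppose that the algorithm stops before phase $j\le T$ ends. Choose $A_j=\dots=A_T$ disjoint from the indices of all calls with positions in $J_j$. Choose $s_j$ so that the position of the output is outside $J_{j+1}$, and choose the later signs arbitrarily.

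By construction, no call made in a phase $i$ hits a level $i$ or higher. So all answers agree with the final instance by (H1), and the output fails by (H3).

**Step 6: every algorithm needs more than $N/4$ calls.** Take $h=x^2/2$ and $\theta_0=0$. Let all losses be zero, except that a uniformly random one equals $\pm Nx$ with a uniformly random sign. The initial gap is $1/2$, and a successful output determines the sign. With at most $N/4$ calls, the special loss is missed with probability at least $3/4$. The success probability is then at most $5/8<2/3$.

Steps 4–6 show that $\Omega(\max\{1,T_1,T_2\})$ passes are necessary. In the randomized case $\ln(1/\kappa)=\Theta(\ln N)$, so this is $\Omega(\Psi(N))$. In the deterministic case $\ln(1/\kappa)=\Theta(1)$, so it is $\Omega(\Psi(2))$. Property (H1) describes $f_n$ on a neighbourhood of the query, so derivatives of higher order do not help. ∎

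### Proof of Lemma 4.1

The algorithm makes $Km$ calls, which is the stated number. Condition on the current iterate $\theta$, and use coordinates in which $\nabla^2h(\theta)$ is the identity. Each of $g-\nabla\mathcal L(\theta)$ and $H-\nabla^2\mathcal L(\theta)$ is then an average of $m$ independent mean-zero terms of norm at most $2G$. By (F7) and a union bound, all $2K$ errors have norm at most $1/20$, except with probability at most
$$4Kn_w\exp\big(-3m/(12800G^2)\big)\le1/6.$$

Assume that these bounds hold, and write $\|\cdot\|$ for $\|\cdot\|_{\mathcal L,\theta}$. Since $\|v\|_\theta\le\|v\|$,
$$|\langle g-\nabla\mathcal L(\theta),v\rangle|\le0.05\|v\|,\qquad0.95\|v\|^2\le\langle v,Hv\rangle\le1.05\|v\|^2 .$$
The chosen step therefore has $\|u\|\le0.26$. By (F1),
$$\mathcal L(\theta+u)-\mathcal L(\theta)\le\langle g,u\rangle+0.013+\omega_*(0.26)\le\langle g,u\rangle+0.055. \tag{11}$$
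The zero step is feasible, so the gap never increases by more than $0.055$.

Suppose now that the gap is at least $1$. Let $d=\theta^*-\theta$, $r=\|d\|$ and $a=-\langle\nabla\mathcal L(\theta),d\rangle/r$. By (F1), $ar-\omega(r)\ge1$. This gives $ar\ge1$. It also gives $a\ge0.8$, because $0.8r-\omega(r)\le\omega_*(0.8)<1$.

Since $\theta^*\in\mathcal C$, the step $v=\min\{1,0.24/r\}\,d$ is feasible. It satisfies
$$\langle g,v\rangle\le-(a-0.05)\min\{r,0.24\}\le-0.18 .$$
By (11), the gap decreases by at least $1/8$. In all cases, then, $\delta_+\le\max\{\delta-1/8,\ 1.055\}$. After $K\ge8\Delta$ steps, the gap is at most $2$. ∎

### Proof of Lemma 4.2

Translate so that $\theta_0=0$. Each $r_j$ is self-concordant. Put $\sigma_j=(r_j'')^{-1/2}$ and
$$I_j=\{t:V_{r_j}(0,t)\le\Delta\},\qquad\mathcal C=\prod_jI_j .$$
Since $V_{r_j}(0,t)=\int_0^ts\,r_j''(s)\,ds$, the set $I_j$ is an interval containing $0$. By (2), $\theta^*\in\mathcal C$.

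Lemma A.1(i) shows that $I_j$ is bounded. Lemma A.1(ii) gives $|t|\le3\Delta\sigma_j(t)$ on $I_j$. By (F1), $\sigma_j(t)$ is at most the distance from $t$ to the boundary of $\operatorname{dom}r_j$. Hence $I_j$ is compact. Applying Lemma A.1(ii) to both endpoints gives $\int_{I_j}dt/\sigma_j(t)\le8\Delta$. Therefore, along any segment in $\mathcal C$,
$$\sum_k\int\frac{|dx_k|}{\sigma_k(x_k)}\le8n_w\Delta. \tag{12}$$

Say that a corner $z$ of $\mathcal C$ *covers* coordinate $i$ of $\theta\in\mathcal C$ if $\theta_i$ lies between $0$ and $z_i$. In that case, for every $x\in[z,\theta]$, the number $\theta_i$ lies between $0$ and $x_i$. By (F2),
$$\sigma_i(\theta_i)\le\sigma_i(x_i)+|x_i|\le4\Delta\,\sigma_i(x_i). \tag{13}$$

Take a full pass at each of the following corners:

- the corner of all right endpoints, and its opposite;
- for each of the $\lceil\log_2n_w\rceil$ binary digits, the corner whose $j$-th coordinate is the right endpoint exactly when that digit of $j-1$ equals $1$, and its opposite.

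Distinct indices differ in some digit. So for every $\theta\in\mathcal C$ and every $i,j$, some listed corner covers both coordinates $i$ and $j$ of $\theta$. Let $z$ be the first such corner, and define $\hat H_n(\theta)_{ij}=\partial_{ij}f_n(z)$. This matrix is symmetric and piecewise constant in $\theta$.

By (F4), $|\partial_{ijk}f_n(x)|\le2/(\sigma_i(x_i)\sigma_j(x_j)\sigma_k(x_k))$. Integrating from $z$ to $\theta$ and using (12) and (13) gives
$$|\partial_{ij}f_n(\theta)-\hat H_n(\theta)_{ij}|\le\frac{256\,n_w\Delta^3}{\sigma_i(\theta_i)\sigma_j(\theta_j)}. \tag{14}$$

For the gradient, let $z$ be the first listed corner covering coordinate $i$ of $\theta$. Define
$$\hat g_n(\theta)_i=\partial_if_n(z)+\int_z^\theta\sum_j\hat H_n(x)_{ij}\,dx_j,$$
where the integral is along the segment. With the true Hessian in place of $\hat H_n$, this formula gives $\partial_if_n(\theta)$. Applying (14) at each $x$ on the segment, and then (12) and (13), we obtain
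$$|\partial_if_n(\theta)-\hat g_n(\theta)_i|\le\frac{256n_w\Delta^3\cdot4\Delta\cdot8n_w\Delta}{\sigma_i(\theta_i)}=\frac{2^{13}n_w^2\Delta^5}{\sigma_i(\theta_i)} .$$
Finally, $\sum_i|u_i|/\sigma_i(\theta_i)\le\sqrt{n_w}\|u\|_\theta$. So both inequalities of Definition 4.1 hold with $G=2^{13}n_w^{5/2}\Delta^5$. ∎

### Proof of Lemma 4.3

Translate so that $\theta_0=0$, and write $|x|=\|x\|_{\theta_0}$. Put
$$R=e^{\Delta+1},\qquad\mu=3(\nu+1),\qquad\tau=\frac1{8\Delta R},\qquad\mathcal K=\mathcal D\cap\{|x|<R\}.$$
Let $z$ minimize the $(\nu+1)$-barrier $h(x)-\ln(R^2-|x|^2)$ on $\mathcal K$. Applying (F5) and (F1) to this barrier gives
$$z+(z-x)/\mu\in\overline{\mathcal K}\qquad(x\in\mathcal K). \tag{15}$$
Applying (F5) to $h$, with a suitable choice of sign, gives
$$y\in\mathcal D,\quad y\pm v\in\overline{\mathcal D}\quad\Longrightarrow\quad\|v\|_y\le\mu. \tag{16}$$

Let $\mathcal C=\{x:x+\tau(x-z)\in\overline{\mathcal K}\}$, a compact convex subset of $\mathcal K$. We check that it contains $0$ and $\theta^*$. By (2) and Lemma A.1, $|\theta^*|\le R-1$ and $\|\theta^*\|_{\theta^*}\le3\Delta$. By (F1), $\overline{\mathcal D}$ contains the point $(1+\frac1{3\Delta})\theta^*$ and the unit ball of $|\cdot|$. By convexity, the balls of radius $1/(4\Delta)$ about $0$ and $\theta^*$ then lie in $\overline{\mathcal K}$. Since $\tau|x-z|\le1/(4\Delta)$ on $\mathcal K$, both points belong to $\mathcal C$.

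Take one pass at $z$, and define
$$\hat H_n(\theta)=\nabla^2f_n(z),\qquad\hat g_n(\theta)=\nabla f_n(z)+\nabla^2f_n(z)(\theta-z).$$
Fix $\theta\in\mathcal C$, and put $d=z-\theta$ and $x_t=\theta+td$. By (15) and the definition of $\mathcal C$, we have $x_t\in\overline{\mathcal D}$ for $-\tau\le t\le1+1/\mu$. For $t\in[0,1]$, (16) gives
$$\|d\|_{x_t}\le\frac\mu{\min\{t+\tau,1/\mu\}}\le\frac{2\mu^2}{t+\tau}.$$

Moreover, $x_t$ is a convex combination of $\theta$ and $x_{1+1/\mu}$ with weight at least $1/(2\mu)$ on $\theta$. If $\|u\|_\theta\le1$, then $\theta\pm u\in\overline{\mathcal D}$, and so $x_t\pm u/(2\mu)\in\overline{\mathcal D}$. By (16), $\|u\|_{x_t}\le2\mu^2$.

For such $u$, Taylor's formula gives
$$\langle\nabla f_n(\theta)-\hat g_n(\theta),u\rangle=\int_0^1t\,\nabla^3f_n(x_t)[d,d,u]\,dt,$$
$$\langle u,(\hat H_n(\theta)-\nabla^2f_n(\theta))u\rangle=\int_0^1\nabla^3f_n(x_t)[d,u,u]\,dt .$$
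By (F4), both integrands are at most $16\mu^6/(t+\tau)$ in absolute value. We may therefore take $G=16\mu^6\ln(1+1/\tau)=O(\nu^6\Delta)$. ∎

### Proof of Theorem 4.4

Build the surrogate of Lemma 4.2 or Lemma 4.3 and run Algorithm 2. By Lemma 4.1, its last iterate has gap at most $2$ with probability at least $5/6$. From that point, run the randomized method of Theorem 3.2 with gap bound $2$; its analysis holds in every dimension. This costs $O(N(1+E))$ calls and fails with conditional probability at most $1/6$. Adding the costs and the failure probabilities proves the theorem. ∎
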